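# Input Processes in the Poor–Verdú Bound and the Factorization of Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poor–Verdú bound on the reliability function and its tilted version are suprema over sequences of input distributions, which need not be the marginals of one random process. We ask when processes suffice. For every discrete memoryless channel with positive transition probabilities, every rate strictly between zero and capacity, and every finite tilt $\theta\ge1$, the supremum over all input processes, Markov or not, is strictly below the random coding exponent.

We then allow zero transition probabilities, assuming that the zero-error capacity vanishes and that the optimal input is unique. At rates between $R_\infty$ and capacity, processes approach the sphere-packing exponent if and only if the channel factorizes on that input, in the sense of Csiszár and Narayan. Under the same assumptions, factorization is necessary and sufficient for the listsize capacity of any positive order to equal the cutoff rate. At order zero it is no longer necessary: a three-input channel disproves the Csiszár–Narayan conjecture on when the zero-undetected-error capacity equals the Shannon capacity.

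**Index Terms:** Channel reliability function, information spectrum, Poor–Verdú bound, Markov inputs, listsize capacity, zero-undetected-error capacity.

## I. Introduction

In [14], Poor and Verdú bound the reliability function $E^*(R)$ of a channel by a large-deviation exponent of its information density. Chen and Alajaji [6] add a tilting parameter $\theta$. For a discrete memoryless channel (DMC) $W$ with finite alphabets $\mathcal X,\mathcal Y$, and a distribution $\mu$ on $\mathcal X^n$, put

$$
j_\mu(x;y)=\log\frac{W^n(y|x)^\theta}{\sum_{x'}\mu(x')W^n(y|x')^\theta},\qquad F_\mu(r)=\Pr[j_\mu(X;Y)\le nr], \tag{1}
$$

where $(X,Y)\sim\mu\times W^n$. For $\theta\ge1$, the bound of [6] gives

$$
E^*(R)\le E^{(\theta)}_{\rm seq}(R)\triangleq\sup_{\{\mu_n\}}\ \liminf_{n\to\infty}-\frac1n\log F_{\mu_n}(R). \tag{2}
$$

Equality at $\theta=1$ was conjectured in [14], and fails for the binary erasure channel (BEC) at low rates [1]. Later work studied such bounds for a given code: exact error expressions appear in [18], and the limit $\theta\to\infty$ is exponentially tight on the binary symmetric channel (BSC) [5]. The density (1) also governs stochastic decoding [12]. These results leave open which inputs are needed in the supremum.

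A formula like (2) is useful when its optimizer is simpler than a good code. In the corresponding capacity formula [19], an i.i.d. process is optimal for every DMC. Chen and Alajaji doubt that i.i.d. inputs optimize their bound, and close by proposing Markov inputs. We treat all processes at once, at every finite tilt. Let $E^{(\theta)}_{\rm proc}(R)$ be the supremum in (2) when $\mu_n$ must be the law of $(X_1,\dots,X_n)$ for one infinite random sequence. No stationarity or mixing is assumed.

If all entries of $W$ are positive, we show that $E^{(\theta)}_{\rm proc}(R)$ is strictly below the random coding exponent, and hence below $E^*(R)$, for all $0<R<C$ and $\theta\ge1$; see Theorem 3. For channels with zeros, the deciding property is a factorization $W(y|x)=A(x)B(y)$ of the nonzero entries. If the zero-error capacity vanishes and the optimal input is unique, factorization on that input is equivalent to processes approaching the sphere-packing exponent; see Theorem 2.

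The same property appears in decoding without undetected errors. Csiszár and Narayan [8] proved that factorization on a capacity-achieving input makes the zero-undetected-error capacity equal to $C$. They conjectured the converse; see also [4]. Factorization likewise makes the listsize capacity equal to the cutoff rate [3], [17]. We prove the converse of this second statement under the assumptions above (Theorem 4), and we disprove the converse of the first (Theorem 5).

Section II proves the lower bound on $F_\mu$ behind our converses (Theorem 1). Section III applies it to the reliability function and Section IV to list sizes. Section V gives examples, and Section VI concludes. Logarithms are natural, $h$ is the binary entropy function, and $C>0$ throughout.

## II. A lower bound on the tilted information spectrum

### A. Preliminaries

In this section $\theta\ge0$, with $0^0=0$ in (1). Let $\omega$ be the smallest positive entry of $W$, and let $\mathcal V$ be the set of channels that vanish wherever $W$ does. Define

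$$
\begin{aligned}
E_0(s,P)&=\min_{V\in\mathcal V}\,[D(V\|W|P)+sI(P,V)],\\
E_{\rm sp}(R,P)&=\min_{V\in\mathcal V:\ I(P,V)\le R}D(V\|W|P),\\
E_{\rm r}(R,P)&=\min_{V\in\mathcal V}\,[D(V\|W|P)+|I(P,V)-R|^+].
\end{aligned}
$$

Their maxima over $P$ are Gallager's function $E_0(s)$, the sphere-packing exponent $E_{\rm sp}(R)$, and the random coding exponent $E_{\rm r}(R)\le E^*(R)$ [7]. Put $R_\infty=\max_P\min_{V\in\mathcal V}I(P,V)$. It is zero when $W$ is *positive*, that is, has no zero entry.

On $(R_\infty,\infty)$, the function $E_{\rm sp}(\cdot,P)$ is finite, convex and continuous, and convex duality gives

$$
E_{\rm sp}(R,P)=\max_{s\ge0}[E_0(s,P)-sR],\qquad E_{\rm r}(R,P)=\max_{0\le s\le1}[E_0(s,P)-sR]. \tag{3}
$$

We call $P$ *$s$-optimal* if $E_0(s,P)=E_0(s)$. We call $s>0$ a *slope of $R$* if $E_{\rm sp}(R)=E_0(s)-sR$.

**Definition 1 ([8]).** $W$ *factorizes on $P$* if there are positive functions $A,B$ with $W(y|x)=A(x)B(y)$ whenever $P(x)W(y|x)>0$.

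**Definition 2.** $W$ is *regular at $s>0$* if any two inputs can produce a common output (equivalently, the zero-error capacity is zero), and either $W$ is positive or the $s$-optimal input is unique.

Uniqueness holds whenever the matrix $[W(y|x)^{1/(1+s)}]$ has linearly independent rows; see Appendix A.

Below, $\mu$ runs through a sequence of distributions whose lengths tend to infinity. Limits and $o(\cdot)$ terms refer to this sequence.

*Reduction to one type.* If $\mu\ge\gamma\mu'$ for a distribution $\mu'$ and a number $\gamma>0$, then $j_\mu\le j_{\mu'}-\log\gamma$. Condition $\mu$ on its most probable type, and pass to a subsequence on which that type converges to some $P$. Next, condition on the most probable positions and values of the $o(n)$ letters outside $\operatorname{supp}P$. The combined event has probability $e^{-o(n)}$.

Those coordinates are now deterministic and cancel in (1), so we may overwrite them with a letter of $\operatorname{supp}P$. The resulting $\mu'$ lives on one type class in $(\operatorname{supp}P)^n$, and

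$$
F_{\mu'}(r)\le e^{o(n)}F_\mu(r+o(1)). \tag{4}
$$

When $n=2m$, we may instead fix the types of both halves. Then (4) also holds for the marginals on the first half.

The first lemma is the usual change of measure behind the sphere-packing bound [7].

**Lemma 1.** Let $\tilde W$ be a product of $n$ channels from $\mathcal V$. Suppose that $I(\mu,\tilde W)\le n(r+o(1))$, and that $D(\tilde W(\cdot|x)\|W^n(\cdot|x))\le n(d+o(1))$ uniformly on $\operatorname{supp}\mu$. Then $F_\mu(r')\ge e^{-n(d+o(1))}$ for every $r'>r$.

*Proof.* Work under $\mu\times\tilde W$, let $\imath$ be its ordinary information density, and fix $r<r''<r'$. Since $\Pr[\imath\le-a]\le e^{-a}$, the negative part of $\imath$ has mean at most one. By Markov's inequality, $\Pr[\imath\le nr'']$ stays bounded away from zero.

For each $y$ we have $\mu\{x:j_\mu(x;y)>nr'\}\le e^{-nr'}$. Therefore

$$\Pr[j_\mu>nr',\ \imath\le nr'']\le e^{-n(r'-r'')}.$$

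So $\Pr[j_\mu\le nr']$ also stays bounded away from zero. By Chebyshev's inequality, $\log(\tilde W/W^n)\le n(d+o(1))$ with probability tending to one. Changing measure to $\mu\times W^n$ proves the claim. ∎

Lemma 1 and (4), applied with a constant test channel, show that

$$
E^{(\theta)}_{\rm proc}(R)\le E^{(\theta)}_{\rm seq}(R)\le E_{\rm sp}(R),\qquad R>R_\infty. \tag{5}
$$

The next lemma, proved in Appendix A, supplies a line of test channels with a common output distribution.

**Lemma 2.** Let $s>0$, let $P$ be $s$-optimal, let $V$ attain $E_0(s,P)$, and put $Q=PV$. Restrict the alphabets to $\operatorname{supp}P$ and the outputs reachable from it. Then $Q>0$, and the set $\mathcal P$ of input distributions $p$ with $pV=Q$ has the following properties.

(a) Each $p\in\mathcal P$ is $s$-optimal, and every channel attaining $E_0(s,p)$ agrees with $V$ on $\operatorname{supp}p$.

(b) Suppose that $W$ is regular at $s$ and does not factorize on $P$. Then there are a matrix $G$ and a constant $K$ such that, for all small $|t|$, $V_t=V+tG$ belongs to $\mathcal V$ and

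$$
\|qG\|_1\le K\|qV_t-Q\|_1\quad\text{for every input distribution }q. \tag{6}
$$

For each $p\in\mathcal P$ there is moreover $g>0$ with

$$
\begin{aligned}
r(t)&\triangleq D(V_t\|Q|p)=r(0)+gt+O(t^2),\\
d(t)&\triangleq D(V_t\|W|p)=d(0)-sgt+O(t^2),\\
w(t)&\triangleq\sum_{x,y}p(x)V_t(y|x)\log W(y|x)=w(0)+(1+s)gt.
\end{aligned} \tag{7}
$$

For $\mu$ of length $m$, define

$$\Delta_m(t)=\frac1mD(\mu V_t^m\|Q^m),\qquad \Delta(t)=\limsup\Delta_m(t).$$

If each $\mu$ lives on one type class and the types tend to $p$, then

$$
I(\mu,V_t^m)=m\,[r(t)-\Delta_m(t)+o(1)]. \tag{8}
$$

### B. The Bound

**Theorem 1.** In the setting of Lemma 2(b), let $\theta\ge0$ and $\theta(1+s)\ne1$. Let each $\mu$ live on one type class, with lengths $m\to\infty$ and types tending to $p\in\mathcal P$. If $\Delta(t)=O(t^2)$ as $t\to0$, $t\neq0$, then there is $c>0$ such that, for all large $m$,

$$
F_\mu(r(0)-c)\ge e^{-m(d(0)-c)}. \tag{9}
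$$

*Proof.* Let $\beta$ solve $\beta+\theta(1+s)(1-\beta)=-1$. For small $u>0$ put $a=u$ and $b=\beta u$. The transmitted word will pass through $V_a$ and a competitor through $V_b$.

*Step 1: the two outputs can be coupled to differ in a fraction $o(u)$ of the positions.* Write $\mathbb E_t$ for expectation under $\mu\times V_t^m$. For $i\in S\subseteq\{1,\dots,m\}$, let $q_{i,S}$ be the conditional law of $X_i$ given $Y_{S\setminus i}$. Then $q_{i,S}V_t$ is the conditional law of $Y_i$.

Let $\delta_k(t)$ be the average of $\mathbb E_tD(q_{i,S}V_t\|Q)$ over $|S|=k$ and $i\in S$. By convexity, $\delta_k(t)$ is nondecreasing in $k$. The chain rule, averaged over all orderings, gives $\sum_k\delta_k(t)=m\Delta_m(t)$. Hence, for $0<\kappa<1$ and $k=\lceil(1-\kappa)m\rceil$,

$$
\delta_k(t)\le\Delta_m(t)/\kappa. \tag{10}
$$

Let $f$ be 1-Lipschitz on $\mathcal Y^S$ for the Hamming distance $d_H$. The entries of $q_{i,S}G$ sum to zero, so (6) and Pinsker's inequality give

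$$
\Big|\frac{d}{dt}\mathbb E_tf(Y_S)\Big|
=\Big|\sum_{i\in S}\mathbb E_t\sum_z(q_{i,S}G)(z)\,f(Y_{S\setminus i},z)\Big|
\le K\sum_{i\in S}\mathbb E_t\sqrt{2D(q_{i,S}V_t\|Q)}.
$$

The right side does not depend on $f$. Integrate between $a$ and $b$, apply Kantorovich duality, and choose a set $S$ of size $k$ that is no worse than average. Extend the resulting coupling to the remaining coordinates, of which there are at most $\kappa m$. By (10) and Jensen's inequality, we obtain jointly defined pairs $(X,Y)\sim\mu\times V_a^m$ and $(X',Y')\sim\mu\times V_b^m$ with

$$
\frac1m\mathbb E\,d_H(Y,Y')\le\kappa+K\Big|\int_a^b\sqrt{2\Delta_m(t)/\kappa}\,dt\Big|.
$$

The functions $\Delta_m$ are uniformly bounded. By the reverse Fatou lemma, the limit superior of the right side is at most $\kappa+O(u^2/\sqrt\kappa)$. Choose $\kappa=u^{4/3}$ and $\epsilon=u^{5/4}$. For $u$ small and then $m$ large, Markov's inequality gives

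$$\Pr[d_H(Y,Y')\le\epsilon m]\ge3/4.$$

*Step 2: a common output.* Put $\phi=h(\epsilon)+\epsilon\log(|\mathcal Y|/\omega)$, so that $\phi=o(u)$. A Hamming ball $\mathcal B(z)$ of radius $\epsilon m$ has at most $e^{m\phi}$ points. Changing at most $\epsilon m$ outputs changes $\log W^m$ by at most $m\phi$, provided that both values of $W^m$ are positive.

Let $\Omega$ be the event that $d_H(Y,Y')\le\epsilon m$ and

$$
\begin{aligned}
\log\frac{V_a^m(Y|X)}{W^m(Y|X)}&\le m(d(a)+\phi),&\quad \log W^m(Y|X)&\le m(w(a)+\phi),\\
\log\frac{V_b^m(Y'|X')}{Q^m(Y')}&\le m(r(b)+\phi),&\quad \log W^m(Y'|X')&\ge m(w(b)-\phi).
\end{aligned}
$$

The law of large numbers gives $\Pr[\Omega]\ge2/3$ for large $m$.

Set $Z_i=Y_i$ where $Y_i=Y_i'$. Elsewhere let $Z_i$ be an output that both $X_i$ and $X_i'$ can produce, which exists by regularity. Then both $X$ and $X'$ can produce $Z$, and $Y,Y'\in\mathcal B(Z)$ on $\Omega$. Summing over the possible values of $Y$, and of $Y'$, gives

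$$
\Pr[\Omega,X=x,Z=z]\le\mu(x)W^m(z|x)\,e^{m(d(a)+3\phi)}, \tag{11}
$$

$$
\Pr[\Omega,X'=x',Z=z]\le\mu(x')\,Q^m(\mathcal B(z))\,e^{m(r(b)+\phi)}. \tag{12}
$$

*Step 3: the common output has many competitors.* Let

$$\mathcal N(z)=\{x':\log W^m(z|x')\ge m(w(b)-2\phi)\}.$$

On $\Omega$ we have $X'\in\mathcal N(Z)$. Call $z$ *thin* if $\mu(\mathcal N(z))<e^{-m(r(b)+3\phi)}$. By (12),

$$
\Pr[\Omega,\ Z\text{ thin}]\le e^{-2m\phi}\sum_zQ^m(\mathcal B(z))\le e^{-m\phi}.
$$

So with probability at least $1/2$, $\Omega$ occurs and $Z$ is not thin. In that case

$$
\frac1mj_\mu(X;Z)\le r^*\triangleq r(b)+\theta\,[w(a)-w(b)]+(4\theta+3)\phi.
$$

Summing (11) over these pairs gives $F_\mu(r^*)\ge\frac12e^{-m(d(a)+3\phi)}$. By (7) and the choice of $\beta$,

$$r^*=r(0)-gu+o(u),\qquad d(a)+3\phi=d(0)-sgu+o(u).$$

Fixing $u$ small enough proves (9). ∎

**Observation 1.** Lemma 1 gives the point $(r(0),d(0))$ on the sphere-packing curve, and Theorem 1 lowers both coordinates. A code of rate $r(0)$ escapes the theorem, since (8) forces its $\Delta(t)$ to grow linearly for $t>0$. We show next that a nearly optimal process cannot escape in this way.

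The use of couplings to pass from divergence to Hamming distance, and then to information quantities, follows Marton [11] and Polyanskiy and Wu [13]. The monotonicity behind (10) is Han's [9]. Marton's inequality alone would give a distance of order $u$, as large as the gain. Condition (6) reduces it to order $u^{4/3}$.

## III. Channel reliability function

### A. When Processes Approach the Sphere-Packing Exponent

**Theorem 2.** Let $\theta\ge1$ and $R_\infty<R<C$, and let $W$ be regular at every slope of $R$. Then

$$E^{(\theta)}_{\rm proc}(R)=E_{\rm sp}(R)$$

if and only if $W$ factorizes on an $s$-optimal input for some slope $s$ of $R$. In that case, processes made of i.i.d. blocks approach the supremum. These are periodically time-varying Markov processes of finite order.

*Proof.* Suppose that $W$ factorizes on such an input. By Lemma 3 in Appendix B, there are distributions $\nu$ of lengths $k\to\infty$ with $\mathbb Ee^{-sj_\nu}\le e^{-k(E_0(s)-o(1))}$. For a process of independent $\nu$-distributed blocks, the density (1) is a sum of i.i.d. terms and a bounded remainder. Chernoff's bound gives it exponent at least $E_0(s)-sR-o(1)$. With (5), this proves sufficiency.

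For necessity, put $E=E_{\rm sp}(R)>0$. Suppose that $E^{(\theta)}_{\rm proc}(R)\ge E$, although no such factorization exists. Then there is a sequence of processes, each paired with an integer $m$, such that $m\to\infty$ and

$$
\Pr[j_n\le nR]\le e^{-n(E-\eta_m)}\quad\text{for all }n\ge m,\qquad\eta_m\to0. \tag{13}
$$

Here $j_n$ is the density (1) of the first $n$ letters.

Apply the reduction to one type to the first $2m$ letters. Call the result $\mu$, and its first-half marginal $\mu_1$. Let the types of the halves tend to $P_1$ and $P_2$, and put $P=(P_1+P_2)/2$. By (4), for every $r<R$,

$$
F_\mu(r)\le e^{-2m(E-o(1))},\qquad F_{\mu_1}(r)\le e^{-m(E-o(1))}. \tag{14}
$$

*Step 1: $P$ is optimal.* Mutual information over a product channel is at most the sum over its coordinates. Lemma 1 and (14) therefore show that, for $V'\in\mathcal V$,

$$
\tfrac12[I(P_1,V')+I(P_2,V')]<R\quad\Longrightarrow\quad D(V'\|W|P)\ge E. \tag{15}
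$$

Since $I$ is concave in the input and $E_{\rm sp}(\cdot,P)$ is continuous, $E_{\rm sp}(R,P)\ge E$. Equality holds by the definition of $E$. By (3), $P$ is $s$-optimal for some $s>0$ with $E_0(s)=E+sR$.

A channel $V$ attaining $E_{\rm sp}(R,P)$ has $D(V\|W|P)+sI(P,V)\le E+sR$. It therefore attains $E_0(s,P)$, with $I(P,V)=R$ and $D(V\|W|P)=E$. By assumption $W$ does not factorize on $P$, so Lemma 2(b) applies.

*Step 2: both halves are optimal.* If $P_1V\ne P_2V$, strict concavity of entropy makes the premise of (15) hold at $V$. It still holds after $V$ is moved slightly toward $W$, which brings the divergence below $E$. This contradicts (15), so $P_1,P_2\in\mathcal P$.

Write $r_i,d_i,g_i$ for the quantities in (7) at $p=P_i$. A channel $V'$ attaining $E_{\rm sp}(R,P_i)\le E$ satisfies

$$
D(V'\|W|P_i)+s|I(P_i,V')-R|^+\le E. \tag{16}
$$

Since $E_0(s,P_i)=E+sR$, Lemma 2(a) shows that $V'=V$ on $\operatorname{supp}P_i$. Hence $d_i(0)\le E$. The average of $d_1(0)$ and $d_2(0)$ is $E$, so $d_i(0)=E$ and $r_i(0)=R$ for both $i$.

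*Step 3: Theorem 1 applies to the first half.* Use $V_t$ on the first half and $V_{t'}$ on the second, where $t'=(-g_1t+K't^2)/g_2$. If the constant $K'$ is large enough, (7) gives, for all small $t\ne0$,

$$d_1(t)+d_2(t')<2E,\qquad r_1(t)+r_2(t')=2R+O(t^2).$$

Let $\Delta_m$ refer to $\mu_1$. By (8), the mutual information of $\mu$ over this channel is at most

$$m[r_1(t)-\Delta_m(t)+r_2(t')+o(1)].$$

Apply Lemma 1 along a subsequence attaining $\Delta(t)$. Comparison with (14) gives $r_1(t)+r_2(t')-\Delta(t)\ge2R$, so $\Delta(t)=O(t^2)$.

Since $\theta(1+s)>1$, Theorem 1 yields $F_{\mu_1}(R-c)\ge e^{-m(E-c)}$. This contradicts (14). ∎

### B. Positive Channels at All Rates

At low rates, falling short of $E_{\rm sp}$ does not imply falling short of $E^*$. For positive channels, a stopping argument covers these rates as well.

**Theorem 3.** If $W$ is positive, then for every $\theta\ge1$ and $0<R<C$,

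$$
E^{(\theta)}_{\rm proc}(R)<E_{\rm r}(R)\le E^*(R),\qquad\text{and}\qquad E^{(\theta)}_{\rm proc}(R)\le\frac{C-R}{\theta}.
$$

*Proof.* Let $0<E\le E^{(\theta)}_{\rm proc}(R)$, and obtain (13)–(15) and $P$ as above. Put $\ell=\log(1/\omega)$. We claim that, for every $R'>R$,

$$
(1+\sigma)E\le E_{\rm sp}(R',P)+\frac{R'-R}{\theta},\qquad\sigma\triangleq\frac{R'-R}{R+\theta\ell}. \tag{17}
$$

Let $\mathbb P$ be the joint law of a process in (13) and its output. Put $n_0=2m$ and $\mathcal A=\{j_{n_0}\le n_0R'\}$. Lemma 1, (4) and continuity give

$$
\mathbb P[\mathcal A]\ge e^{-n_0(E_{\rm sp}(R',P)+o(1))}. \tag{18}
$$

Let $\pi$ be the tilted posterior on infinite input sequences after $n_0$ outputs. Its density with respect to the input law is proportional to $\prod_{i\le n_0}W(Y_i|\bar x_i)^\theta$. For $n\ge n_0$ define

$$
L_n=\frac{\prod_{n_0<i\le n}W(Y_i|X_i)}{\int\prod_{n_0<i\le n}W(Y_i|\bar x_i)\,\pi(d\bar x)}.
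$$

Since $\theta\ge1$, Jensen's inequality gives

$$
e^{-(j_n-j_{n_0})}=\int\prod_{n_0<i\le n}\Big(\frac{W(Y_i|\bar x_i)}{W(Y_i|X_i)}\Big)^{\theta}\pi(d\bar x)\ge L_n^{-\theta}. \tag{19}
$$

Define $\tilde{\mathbb P}$ by keeping the law of the input and the first $n_0$ outputs, and generating all later outputs from a fresh sample of $\pi$. Then $L_n=d\mathbb P/d\tilde{\mathbb P}$ on the input and the first $n$ outputs. Thus $L_n$ is a nonnegative $\tilde{\mathbb P}$-martingale with $L_{n_0}=1$. Also $|\log(L_{n+1}/L_n)|\le\ell$. Let

$$N=\min\{n\ge n_0:\ \theta\log L_n\le nR-n_0R'\}.$$

This stopping time is $\tilde{\mathbb P}$-almost surely finite, because $L_n$ converges and $nR\to\infty$. The bound on the increments gives $N\ge(1+\sigma)n_0$. Since the stopping condition fails at time $N-1$, it also gives $L_N\ge\omega e^{-n_0(R'-R)/\theta}$.

On $\mathcal A\cap\{N<\infty\}$, (19) implies $j_N\le NR$. Wald's likelihood ratio identity now gives

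$$
\sum_{n\ge(1+\sigma)n_0}\mathbb P[j_n\le nR]\ \ge\ \mathbb P[\mathcal A,\ N<\infty]
=\tilde{\mathbb E}[\mathbf 1_{\mathcal A}L_N]\ \ge\ \omega e^{-n_0(R'-R)/\theta}\,\mathbb P[\mathcal A].
$$

Bounding the left side by (13) and the right side by (18) proves (17). The choice $R'=C$ gives the second assertion of the theorem.

For the first assertion, suppose that we may take $E=E_{\rm r}(R)$. By definition,

$$\min_{R'\ge R}\,[E_{\rm sp}(R',P)+R'-R]=E_{\rm r}(R,P)\le E.$$

By (17), the minimum cannot be attained at any $R'>R$. So $E_{\rm sp}(R,P)=E_{\rm r}(R,P)\le E$, and (15) gives equality. By (3), $P$ is $s$-optimal for some $s\in(0,1]$ with $E_0(s)=E+sR$.

If a positive channel factorizes on $P$, its rows on $\operatorname{supp}P$ coincide and $E_0(s,P)=0$. That is impossible here. We have thus recovered the conclusions of Step 1 in the proof of Theorem 2. Inequality (16) also holds: take $V'$ attaining $E_{\rm r}(R,P_i)\le E$, and use $s\le1$. Steps 2 and 3 now give the same contradiction. ∎

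**Observation 2.** The gap in Theorem 3 concerns the supremum, so increasing the Markov order does not close it. Strong tilting does not help either. As $\theta\to\infty$, the best exponent of a process tends to zero, while $E^{(\theta)}_{\rm seq}(R)$ stays at least $E^*(R)$.

## IV. List sizes and undetected errors

For a code with equiprobable messages, let $\mathcal L(y)$ be the set of messages that can produce the output $y$. The *listsize capacity* $C_\ell(s)$ is the supremum of the rates achievable with $\mathbb E|\mathcal L(Y)|^s\to1$. It is at most the cutoff rate $E_0(s)/s$; see [2], [3]. Its counterpart at order zero is the *zero-undetected-error capacity* $C_{0\rm u}\le C$, for which one requires only $\Pr[|\mathcal L(Y)|>1]\to0$.

### A. Positive Orders

Define

$$\Lambda_\theta(s)=\sup_{n,\ \mu\text{ on }\mathcal X^n}\ -\frac1n\log\mathbb E\,e^{-sj_\mu(X;Y)}.$$

For $0<s<1$, the ratio $\Lambda_1(s)/s$ is the regularized maximum of the Rényi divergence $D_{1-s}(P_{XY}\|P_X\times P_Y)$.

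**Theorem 4.** Let $W$ be regular at $s>0$, and let $\theta\ge0$ with $\theta\ne1/(1+s)$. The following are equivalent:

1. $W$ factorizes on an $s$-optimal input.
2. $\Lambda_\theta(s)=E_0(s)$.
3. $C_\ell(s)=E_0(s)/s$.

*Proof.* Fix a finite $\Lambda\le\Lambda_\theta(s)$. Products of nearly optimal distributions, together with Markov's inequality, give a sequence $\mu$ of lengths $m\to\infty$ with

$$
F_\mu(r)\le e^{-m(\Lambda-sr-o(1))}\quad\text{uniformly in }r. \tag{20}
$$

By (4), we may assume that each $\mu$ lives on one type class in $(\operatorname{supp}P)^m$, where $P$ is the limiting type. Lemma 1 gives $D(V'\|W|P)+sI(P,V')\ge\Lambda$ for every $V'\in\mathcal V$. Hence $\Lambda\le E_0(s,P)$, and so $\Lambda_\theta(s)\le E_0(s)$. With Lemma 3, this shows that 1 implies 2.

Now assume 2, and take $\Lambda=E_0(s)$. Then $P$ is $s$-optimal. Suppose that $W$ does not factorize on it, and apply Lemma 2(b) with $p=P$. Lemma 1, (8) and (20) give

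$$d(t)+s[r(t)-\Delta(t)]\ge E_0(s)=d(0)+sr(0).$$

By (7), $\Delta(t)=O(t^2)$. Comparing (9) with (20) then gives $d(0)-c\ge d(0)+sc$, which is false. Thus 2 implies 1.

Finally, let $\mu$ be induced by a code with $M$ messages, and take $\theta=0$. Then $e^{-j_\mu}=|\mathcal L(Y)|/M$, so $sC_\ell(s)\le\Lambda_0(s)$. By the case $\theta=0$ above, 3 implies 1.

Conversely, Telatar's bound [17] states that $sC_\ell(s)\ge\max_PT(s,P)$, where

$$
T(s,P)=\min_{V,V'\in\mathcal V:\ PV=PV'}[D(V\|W|P)+sI(P,V')]. \tag{21}
$$

With Lemma 3, this gives the known implication from 1 to 3. ∎

### B. Order Zero

The Csiszár–Narayan conjecture is the analogous statement at order zero: $C_{0\rm u}=C$ only if $W$ factorizes on some capacity-achieving input. It is false.

**Theorem 5.** The channel with inputs $\{1,2,3\}$, outputs $\{1,\dots,6\}$ and matrix

$$
W=\frac14\begin{pmatrix}2&1&1&0&0&0\\1&1&0&1&1&0\\1&0&1&1&0&1\end{pmatrix}
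$$

has $C_{0\rm u}=C=\log\frac32$. It factorizes on no capacity-achieving input.

*Proof.* The uniform input gives the output distribution $Q=\frac1{12}(4,2,2,2,1,1)$, and $D(W(\cdot|x)\|Q)=\log\frac32$ for all three inputs. So $C=\log\frac32$. The capacity-achieving output is unique and the rows of $W$ are linearly independent, so no other input achieves $C$. The upper left $2\times2$ submatrix is positive and nonsingular, which rules out a factorization.

Let $n$ be a multiple of three. Draw $\lfloor e^{nR_1}\rfloor$ subsets of $\{1,\dots,n\}$ of size $n/3$, and $\lfloor e^{nR_2}\rfloor$ words in $\{2,3\}^{2n/3}$, all independently and uniformly. A message selects one subset $J$ and one word. Its codeword has the letter 1 on $J$, and the selected word, in order, on the other positions.

Let $\mathcal T=\{i:Y_i\le3\}$. Any message that can produce $Y$ has its subset inside $\mathcal T$. Inputs 2 and 3 each produce an output in $\{1,2,3\}$ with probability $1/2$, so $|\mathcal T|=2n/3+o(n)$ with probability tending to one. A wrong subset then lies inside $\mathcal T$ with probability

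$$
\binom{|\mathcal T|}{n/3}\Big/\binom n{n/3}=e^{-n(\log3-\frac43\log2+o(1))}.
$$

If $R_1<\log3-\frac43\log2$, all wrong subsets are therefore excluded with probability tending to one.

Outside $J$ the channel acts as a BEC with erasure probability $1/2$. Outputs 1 and 4 are erasures, and the others identify the input. If $R_2<\frac13\log2$, then with probability tending to one no wrong word matches all the unerased positions.

When both events occur, $|\mathcal L(Y)|=1$. So every rate below $\log3-\frac43\log2+\frac13\log2=\log\frac32$ is achievable. ∎

**Observation 3.** The code in this proof is a superposition code. Such codes are known to improve single-letter rates in mismatched decoding [15], [16], following Lapidoth's use of multiuser ensembles [10]. Here each layer sees a channel that factorizes, first a Z-channel and then a BEC, although $W$ itself does not.

## V. Examples

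### A. Binary Symmetric Channel

Let the crossover probability lie in $(0,\frac12)$. By Theorem 3, input processes stay a fixed distance below $E^*(R)$ at each rate in $(0,C)$ and each tilt $\theta\ge1$. Above the critical rate, (2) and (5) give $E^{(\theta)}_{\rm seq}=E^*$. In that range the bound is exact, but its supremum cannot be restricted to processes.

### B. Binary Erasure Channel and Z-Channel

Both channels factorize on every input. By Theorem 2 and (5),

$$E^{(\theta)}_{\rm proc}(R)=E^{(\theta)}_{\rm seq}(R)=E_{\rm sp}(R),\qquad 0<R<C,\quad\theta\ge1.$$

The report [6] plots i.i.d. lower bounds on the exponent that exceed $E_{\rm sp}$ for the Z-channel and the BSC. Those numerical curves are incompatible with (5).

### C. Cyclic Triangle Channel

Let $W(x|x)=1-\varepsilon$ and $W(x+1|x)=\varepsilon$ on $\mathbb Z_3$, where $0<\varepsilon<1$. The matrix $[W^{1/(1+s)}]$ is nonsingular, so the $s$-optimal input is unique, and by symmetry it is uniform. The channel factorizes on it only if $(1-\varepsilon)^3=\varepsilon^3$. Theorem 4 therefore gives $C_\ell(s)<E_0(s)/s$ for every $s>0$ and every $\varepsilon\ne\frac12$.

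## VI. Conclusion

On a positive DMC, no class of input processes recovers the reliability function from the Poor–Verdú exponent, at any rate in $(0,C)$ or any finite tilt $\theta\ge1$. On regular channels, factorization decides both whether processes approach the sphere-packing exponent and whether the listsize capacity equals the cutoff rate. It does not decide whether $C_{0\rm u}=C$.

We have not determined $E^*(R)$ at low rates, or the exact size of the gaps. Continuous outputs and channels that are not regular are also outside these results. Any corrected criterion for $C_{0\rm u}=C$ must allow for layered constructions like that of Theorem 5.

## Appendix A

*Proof of Lemma 2.* Suppose that $V(y|x)=0<W(y|x)$ for some $x\in\operatorname{supp}P$. Moving $V$ toward $W$ would change the divergence with slope $-\infty$, while the slope of the convex function $I(P,\cdot)$ is bounded above. So $V$ and $W$ have the same support on these rows, and $Q>0$. The Lagrange conditions give, on that support,

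$$
(1+s)\log V(y|x)=\log W(y|x)+s\log Q(y)+c(x) \tag{22}
$$

for some function $c$.

(a) For $p\in\mathcal P$ and $V'\in\mathcal V$, (22) and data processing give

$$
\begin{aligned}
D(V'\|W|p)+sI(p,V')&=\sum_xp(x)c(x)+(1+s)D(V'\|V|p)-sD(pV'\|pV)\\
&\ge\sum_xp(x)c(x)+D(V'\|V|p).
\end{aligned}
$$

Thus $V$ is the unique minimizer on $\operatorname{supp}p$, and $E_0(s,p)=\sum_xp(x)c(x)$. This linear function on $\mathcal P$ is maximized at $P$, which has full support. It is therefore constant.

(b) Suppose first that $W$ is positive. Take $G(y|x)=V(y|x)-Q(y)$. Then $qV_t-Q=(1+t)qG$, which gives (6). For $p\in\mathcal P$, put

$$g=\sum_{x,y}p(x)G(y|x)\log\frac{V(y|x)}{Q(y)}\ \ge\ I(p,V).$$

If $I(p,V)=0$, then (22) makes all rows of $V$ and $W$ on $\operatorname{supp}p$ equal to $Q$. This would give $E_0(s)=E_0(s,p)=0$, contrary to $C>0$. So $g>0$.

Suppose instead that $P$ is the only $s$-optimal input. By (a), $\mathcal P=\{P\}$. The rows of $V$ are then linearly independent, since a small multiple of any dependence could be added to $P$.

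Consider functions on $\{(x,y):W(y|x)>0\}$ with the standard inner product. Let $H$ be the component of $\log W$ orthogonal to all functions of the form $\alpha(x)+\beta(y)$. It is nonzero because $W$ does not factorize on $P$. Its row and column sums vanish, and $\sum H\log W=\|H\|^2$.

Take $G(y|x)=H(x,y)/P(x)$, extended by zero. Then $qG=(q-P)G$ and $qV_t-Q=(q-P)V_t$. The rows of $V_t$ remain uniformly independent for small $t$, which gives (6). With $g$ defined by the same sum as before, (22) gives $g=\|H\|^2/(1+s)>0$.

In both cases $pG=0$ and the rows of $G$ sum to zero. Hence $r'(0)=g$, and (22) gives $w'(0)=(1+s)g$ and $d'(0)=-sg$. This is (7). ∎

*The uniqueness criterion after Definition 2.* Let $P_1,P_2$ be $s$-optimal, let $P$ be their average, and let $V$ attain $E_0(s,P)$. Then

$$E_0(s)\le D(V\|W|P)+\tfrac s2[I(P_1,V)+I(P_2,V)]\le E_0(s,P)\le E_0(s).$$

Equality forces $P_1V=P_2V$. By (22), $V$ is obtained from $[W^{1/(1+s)}]$ by scaling rows and columns. If those rows are independent, then $P_1=P_2$.

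## Appendix B

**Lemma 3.** Suppose that $W$ factorizes on $P$, and let $s>0$. Then the quantity (21) satisfies $T(s,P)=E_0(s,P)$. Moreover, there are distributions $\nu$ of lengths $k\to\infty$ such that, for every $\theta\ge0$,

$$\mathbb Ee^{-sj_\nu}\le e^{-k(E_0(s,P)-o(1))}.$$

*Proof.* For $V\in\mathcal V$, the factorization gives

$$D(V\|W|P)-I(P,V)=\sum_y(PV)(y)\log\frac{(PV)(y)}{B(y)}-\sum_xP(x)\log A(x),$$

which depends on $V$ only through $PV$. So, of the two channels in (21), the one with the smaller mutual information also has the smaller divergence. We may therefore take $V=V'$, which proves the first claim.

Let $P_k\to P$ be types supported in $\operatorname{supp}P$, and let $\nu$ be uniform on the type class of $P_k$. All words in this class that can produce a given $y$ have the same likelihood. Hence, whenever $W^k(y|x)>0$,

$$e^{-j_\nu(x;y)}=\nu\{x':W^k(y|x')>0\}.$$

Up to polynomial factors, the pair $(X,Y)$ has conditional type $V$ with probability at most $e^{-kD(V\|W|P_k)}$. Likewise, the words $x'$ for which $(x',y)$ has conditional type $V'$ have $\nu$-mass at most $e^{-kI(P_k,V')}$. Necessarily $P_kV'=P_kV$. Summing over the polynomially many pairs of types gives

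$$\mathbb Ee^{-sj_\nu}\le e^{-k(T(s,P_k)-o(1))}.$$

The first claim and the continuity of $E_0(s,\cdot)$ finish the proof. ∎

## References

[1] F. Alajaji, P.-N. Chen and Z. Rached, "A note on the Poor–Verdú upper bound for the channel reliability function," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[2] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[3] C. Bunte and A. Lapidoth, "On the listsize capacity with feedback," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] C. Bunte, A. Lapidoth and A. Samorodnitsky, "The zero-undetected-error capacity approaches the Sperner capacity," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[5] L.-H. Chang, P.-N. Chen, F. Alajaji and Y. S. Han, "Decoder ties do not affect the error exponent of the memoryless binary symmetric channel," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:2007.04080.

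[6] P.-N. Chen and F. Alajaji, "A generalized Poor–Verdú error bound for multihypothesis testing and the channel reliability function," arXiv:1107.3474, 2011.

[7] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011, Ch. 10.

[8] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[9] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, 1978.

[10] A. Lapidoth, "Mismatched decoding and the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[11] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[12] F. Molina and A. Guillén i Fàbregas, "Mismatch capacity under stochastic decoding," arXiv:2604.17964, 2026.

[13] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

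[14] H. V. Poor and S. Verdú, "A lower bound on the probability of error in multihypothesis testing," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[15] J. Scarlett, A. Martinez and A. Guillén i Fàbregas, "Multiuser random coding techniques for mismatched decoding," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[16] A. Somekh-Baruch, "On achievable rates and error exponents for channels with mismatched decoding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[17] İ. E. Telatar, "Zero-error list capacities of discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[18] G. Vazquez-Vilar, A. Tauste Campo, A. Guillén i Fàbregas and A. Martinez, "Bayesian M-ary hypothesis testing: The meta-converse and Verdú–Han bounds are tight," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[19] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.
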